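\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemme}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rmq}{Remark}
\newtheorem{exemple}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\OP}{\mathrm{O}_{\PP}}
\newcommand{\oP}{\mathrm{o}_{\PP}}
\allowdisplaybreaks

\title{Calibration of weak FARIMA models with $\sqrt n$ quantum queries:\\ a convolution theorem and the exact minimax risk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many accesses to the data an asymptotically efficient estimator needs. For a FARIMA series of length $n$, a classical algorithm needs of order $n$. We show that a quantum version of Le Cam's one-step estimator, making $T$ queries, is asymptotically equivalent to the least squares estimator of a weak FARIMA model as soon as $T/\sqrt n\to\infty$. For Gaussian noise, this condition is necessary for every algorithm. We then find the exact trade-off at the threshold. Suppose that the sample is stored in $m$ pages of growing length and that $T\sim c\sqrt m$. For Gaussian noise, the limit laws of regular estimators are exactly the convolutions of the efficient normal law with an explicit class of band-limited laws. The local asymptotic minimax quadratic risk for $r$ standardized parameters is $r+j_{r/2-1}^2/c^2$, where $j_{r/2-1}$ is the first positive zero of the Bessel function of order $r/2-1$. The same convolution and minimax theorem holds, with one observation per query, in every iid model that is differentiable in quadratic mean with invertible information.
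\end{abstract}

\noindent\textbf{AMS subject classifications:} Primary 62M10, 62F12; Secondary 62C20, 68Q12.

\noindent\textbf{Keywords:} Weak FARIMA models; Le Cam's one-step estimator; Quantum query complexity; Convolution theorem; Local asymptotic minimax risk.

\section{Introduction}

Slowly decaying autocorrelations are found in river flows, network traffic and financial volatility (see \citealp{Beran}). Their standard parametric description is the FARIMA model of \cite{GJ} and \cite{Hosking}. The model is called weak when its noise is only assumed to be uncorrelated, which leaves room for nonlinear dependence of unknown form.

The large sample theory of these models is well developed. For Gaussian noise, efficiency and local asymptotic normality are established in \cite{Dahlhaus} and \cite{CGLL}. For weak noise, asymptotic normality was proved by \cite{Shao} for Whittle's estimator and by \cite{BMES} for the least squares estimator (LSE).

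On long series, the cost of computing the estimator matters too. \cite{BBES} compute the LSE on the first $n^\delta$ observations, with $\delta>1/2$, and correct it by one Newton step in the manner of \cite{LeCam}. The result has the limit law of the full LSE. Related procedures exist for Markov chains (\citealp{KM}), fractional Gaussian noise (\citealp{BSV}) and large iid samples (\citealp{SW}). In all of them the Newton step reads the whole sample. This leaves open the question behind this line of work: what is the least amount of work that an efficient estimator requires, and how much precision is lost with less?

For classical algorithms, we show that the number of observations read must be of order $n$. The answer changes if the data can be queried in quantum superposition. It is known that $T$ such queries estimate an average with an error of order $1/T$ (\citealp{BHMT,Montanaro,KO}; see \citealp{CHJ,Tang} for vectors). This order is optimal for worst-case or independent inputs (\citealp{NW,Belovs}). These lower bounds hold up to unspecified constants and do not cover dependent data. Exact constants are known for a different problem, the estimation of the phase of a given unitary operator. There, band-limited limit laws and Dirichlet eigenvalues appear in \cite{IH}, \cite{GDWB} and \cite{GD}. In statistics the algorithm is free to choose the operators that it builds from the data, and its error combines with the sampling error. To our knowledge, no counterpart of the H\'ajek--Le Cam theory has been available in this situation.

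We provide such a theory. We first prove that the threshold for efficiency is $\sqrt n$ queries, with no logarithmic factor. The exponent $1/2$, which in \cite{BBES} is a condition on the initial estimator, is thus the complexity exponent of the whole problem. We then describe all the limit laws that can be reached at the threshold, which refines the convolution theorem of \cite{Hajek}. For a scalar parameter with efficient asymptotic variance $\Sigma$, the best mean squared error with $T$ queries to pages of $B$ observations is, in the local asymptotic minimax sense,
\begin{equation}\label{eq:headline}
\Sigma\left(\frac1n+\frac{\pi^2}{4BT^2}\right).
\end{equation}
A one-step estimator comes arbitrarily close to this value.

Our algorithm combines the complex-phase Grover iteration of \cite{KO} with the Fourier readout of \cite{Jordan}, as in \cite{Tang}. The new point is that one normalization of this iteration, started from the right state, loses nothing. Our lower bound runs the algorithm on a superposition of inputs, as in \cite{Ambainis} and \cite{Belovs}, and uses a band-limited prior, as in \cite{GDWB}. It has two further ingredients. The first is an entire family of input states that are concentrated on the values of the central sequence; this separates the computational error from the sampling error. The second is a coupling under which the pages of a long memory series are conditionally independent.

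Section~\ref{sec:main} presents the model, the estimators and the results. Section~\ref{sec:num} gives numerical values of the bounds. Section~\ref{sec:proofs} contains the proofs.

\section{Quantum one-step estimation of weak FARIMA models}\label{sec:main}

We begin with the statistical model and the model of computation. The results for queries to single observations come next, followed by the exact theory for pages.

\subsection{Statement of the problem and notations}

We observe $X_1,\dots,X_n$ from the stationary solution of
\begin{equation}\label{FARIMA}
a_{\theta_0}(L)(1-L)^{d_0}X_t=b_{\theta_0}(L)\epsilon_t .
\end{equation}
Here $L$ is the lag operator, and the $\epsilon_t$ are centered and uncorrelated with variance $\sigma_\epsilon^2>0$. For $\theta=(\theta_1,\dots,\theta_{p+q},d)'$ we set $a_\theta(z)=1-\sum_{k=1}^p\theta_kz^k$ and $b_\theta(z)=1-\sum_{k=1}^q\theta_{p+k}z^k$. The parameter set $\Theta_\kappa$ consists of the $\theta$ such that $d\in[d_1,d_2]\subset(0,1/2)$ and all roots of $a_\theta b_\theta$ have modulus at least $1+\kappa$, where $\kappa>0$. For identifiability, $a_{\theta_0}$ and $b_{\theta_0}$ are coprime and at least one of them has full degree.

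Let $\gamma_k(\theta)$ be the Taylor coefficients of $b_\theta^{-1}(z)a_\theta(z)(1-z)^d$, and put
\[
\epsilon_t(\theta)=\sum_{k\ge0}\gamma_k(\theta)X_{t-k},\qquad
\tilde\epsilon_t(\theta)=\sum_{k=0}^{t-1}\gamma_k(\theta)X_{t-k},\qquad
Q_n(\theta)=\frac1n\sum_{t=1}^n\tilde\epsilon_t^2(\theta).
\]
The LSE $\hat\theta_n$ minimizes $Q_n$ over $\Theta_\kappa$. If $\theta_n^*=\hat\theta_{n_0}$ is the LSE of the first $n_0$ observations, the one-step estimator is
\begin{equation}\label{eq:onestep}
\overline\theta_n=\theta_n^*-\{\nabla^2Q_n(\theta_n^*)\}^{-1}\nabla Q_n(\theta_n^*).
\end{equation}
We write $\nabla\epsilon_t(\theta_0)=\sum_{k\ge1}\dot\lambda_k\epsilon_{t-k}$ and $H_t=2\epsilon_t\nabla\epsilon_t(\theta_0)$. The asymptotic variance of the LSE is $\Omega=J^{-1}IJ^{-1}$, where
\[
J=2\sigma_\epsilon^2\sum_{k\ge1}\dot\lambda_k\dot\lambda_k',\qquad
I=\lim_{n\to\infty}\mathrm{Var}\Big(n^{-1/2}\sum_{t=1}^nH_t\Big).
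\]
The quantity to be estimated is $A\theta$, where $A$ is a fixed matrix with $r$ rows and rank $r$. The main cases are the whole vector $\theta$ and the memory parameter alone. We set $\Sigma=A\Omega A'$.

The sample is stored in $m$ \emph{pages} $\mathbf X_1,\dots,\mathbf X_m$ of $B$ consecutive observations, so that $n=mB$. The case $B=1$ is access to single observations. A \emph{classical algorithm with $T$ reads} inspects $T$ pages, chosen adaptively and possibly at random. Its quantum counterpart is the following.

\begin{defi}\label{def:alg}
A \emph{$T$-query algorithm} acts on $\C^m\otimes\mathcal W$, where the workspace $\mathcal W$ is a Hilbert space of any finite dimension. It is given by a unit vector $\psi_0$, unitary operators $\mathsf V_1,\dots,\mathsf V_T$ and an orthonormal basis $(w)$ with labels $R_w$, none of which depends on the data, and by queries
\[
\mathsf O_t=\bigoplus_{j=1}^m\mathsf U_{t,j}(\mathbf X_j),\qquad t=1,\dots,T.
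\]
Each $\mathsf U_{t,j}$ is a measurable map with values in the unitary operators of $\mathcal W$. Given the data, the algorithm selects $w$ with probability $|\langle w,\mathsf V_T\mathsf O_T\cdots\mathsf V_1\mathsf O_1\psi_0\rangle|^2$ and outputs $R_w$.
\end{defi}

As usual, randomization, intermediate measurements and classical control are covered by enlarging $\mathcal W$. The algorithm and the integers $T$, $B$ and $m$ may depend on $n$.

Finally, let $\mathcal G$ be the set of complex functions of norm one in $\mathbb L^2(\R^r)$ that vanish outside the unit ball. Let $\mathcal G_0$ be the dense subset of smooth functions with compact support in the open ball. For $g\in\mathcal G$, we denote by $V_g$ a random vector with density $|\hat g|^2$, where
\[
\hat g(x)=(2\pi)^{-r/2}\int g(u)e^{-\ii u'x}\,du .
\]
Let $\mathcal M$ be the set of probability laws that are weak limits of finite mixtures of the laws of the $V_g$. The characteristic function of $V_g$ is the autocorrelation of $g$. Hence every law in $\mathcal M$ has a characteristic function that vanishes outside the ball of radius $2$. The letter $N$ stands for a standard normal vector of $\R^r$, independent of everything else.

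\subsection{Asymptotic properties}

The upper bounds use the assumptions of \cite{BMES} and \cite{BBES}.
\begin{itemize}
\item[\bf(A1):] The noise is strictly stationary and ergodic.
\item[\bf(A2):] The point $\theta_0$ is interior to $\Theta_\kappa$.
\item[\bf(A3):] For some $\nu\in(0,1]$, we have $\E|\epsilon_t|^{4+\nu}<\infty$, and the strong mixing coefficients of the noise satisfy $\sum_{h\ge0}(h+1)^2\alpha_\epsilon(h)^{\nu/(4+\nu)}<\infty$.
\end{itemize}
The lower bounds already hold in the following special case, even if $\sigma_\epsilon^2$ is known.
\begin{itemize}
\item[\bf(G):] The noise is iid Gaussian and \textbf{(A2)} holds.
\end{itemize}
Under \textbf{(G)}, put $\theta_{n,h}=\theta_0+h/\sqrt n$. An estimator $\tilde\beta_n$ of $A\theta$ is \emph{regular with limit law} $\mathcal L$ if, for every $h$, the vector $\sqrt n\,\Sigma^{-1/2}(\tilde\beta_n-A\theta_{n,h})$ converges in law to $\mathcal L$ under $\theta_{n,h}$.

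The first two theorems locate the threshold.

\begin{thm}[Efficiency above $\sqrt n$ queries]\label{th:upper}
Assume \textbf{(A1)}--\textbf{(A3)}, and let $B=1$ and $T\to\infty$ with $T\le n$. There is a $T$-query estimator $\check\theta_n$, depending neither on $\theta_0$ nor on the law of the noise, such that
\[
\check\theta_n-\hat\theta_n=\OP(1/T).
\]
In particular, $\sqrt n(\check\theta_n-\theta_0)$ is tight if $\liminf T/\sqrt n>0$, and converges in law to $\mathcal N(0,\Omega)$ if $T/\sqrt n\to\infty$.
\end{thm}

\begin{thm}[Necessity]\label{th:lower}
Assume \textbf{(G)} and let $B=1$.
\begin{itemize}
\item[(i)] Consider a classical algorithm with $\mathrm o(n)$ reads, or a $T$-query algorithm with $T=\mathrm o(\sqrt n)$. For every $h$, the total variation distance between the laws of its output under $\theta_0$ and under $\theta_{n,h}$ tends to $0$.
\item[(ii)] If $\liminf T/\sqrt n<\infty$, no $T$-query estimator satisfies $\sqrt n(\tilde\beta_n-A\hat\theta_n)\to0$ in probability under $\theta_0$. Consequently, none is regular with limit law $\mathcal N(0,\Id)$.
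\end{itemize}
\end{thm}

We now turn to the threshold itself. The next two theorems concern the regime
\begin{equation}\label{eq:regime}
B\to\infty,\qquad m\to\infty,\qquad T/\sqrt m\to c\in(0,\infty).
\end{equation}
The page length may grow arbitrarily slowly.

\begin{thm}[Limit law at the threshold]\label{th:limit}
Assume \textbf{(A1)}--\textbf{(A3)} and \eqref{eq:regime}, and suppose that $\Sigma$ is invertible. For each $g\in\mathcal G_0$ there is a $T$-query estimator $\check\beta_n$, depending neither on $\theta_0$ nor on the law of the noise, with the following property. The conditional law of $\sqrt n\,\Sigma^{-1/2}(\check\beta_n-A\hat\theta_n)$ given the data converges weakly, in probability, to the law of $V_g/c$. In particular,
\[
\sqrt n\,\Sigma^{-1/2}(\check\beta_n-A\theta_0)\xrightarrow[n\to\infty]{\ \mathrm{law}\ }N+V_g/c .
\]
\end{thm}

Our main result says that these estimators exhaust the possibilities. We call \emph{loss} a continuous function $\ell:\R^r\to[0,\infty)$ that has a limit, finite or not, at infinity. The local asymptotic risk of a sequence of estimators is
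\[
\mathfrak R(\tilde\beta,\ell)=\sup_{\mathcal F,\,M}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal F}\ \E_{\theta_{n,h}}\Big[M\wedge\ell\big(\sqrt n\,\Sigma^{-1/2}(\tilde\beta_n-A\theta_{n,h})\big)\Big],
\]
where $\mathcal F$ ranges over finite sets and $M$ over $(0,\infty)$.

\begin{thm}[Convolution and minimax theorem]\label{th:conv}
Assume \textbf{(G)} and \eqref{eq:regime}.
\begin{itemize}
\item[(i)] A probability law is the limit law of a regular $T$-query estimator if and only if it is the law of $N+V/c$ for some $V$ with law in $\mathcal M$.
\item[(ii)] For every loss $\ell$, the infimum over all sequences of $T$-query estimators is
\begin{equation}\label{eq:minimax}
\inf_{\tilde\beta}\ \mathfrak R(\tilde\beta,\ell)=\inf_{g\in\mathcal G}\E\,\ell(N+V_g/c).
\end{equation}
\end{itemize}
Both statements also hold, with $B=1$ and $T/\sqrt n\to c$, for iid observations from any parametric model that is differentiable in quadratic mean at an interior point $\theta_0$, with invertible Fisher information $\Omega^{-1}$.
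\end{thm}

All four theorems are proved in Section~\ref{sec:proofs}.

\begin{rmq}
Theorem~\ref{th:conv} is a local statement, in which the algorithms may depend on $\theta_0$. In the FARIMA case this freedom brings nothing for bounded or quadratic losses. For these, the infimum in \eqref{eq:minimax} is the same over $\mathcal G_0$, so it is approached by the estimators of Theorem~\ref{th:limit}.
\end{rmq}

\begin{rmq}
The usual read oracle, which adds the digits of $\mathbf X_j$ to a register, is a query in the sense of Definition~\ref{def:alg}. Conversely, a query can be carried out, up to rounding, with two calls to that oracle. If one counts these calls, Theorems~\ref{th:upper} and~\ref{th:lower} and the lower bounds of Theorem~\ref{th:conv} are unchanged, and the cost in Theorem~\ref{th:limit} is at most doubled.
\end{rmq}

\begin{rmq}
We count accesses to data that are already held in a memory able to answer in superposition. Filling that memory is not counted. For FARIMA models with $B=1$ we obtain the threshold but not the exact constant. For non-Gaussian weak noise we prove upper bounds only.
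\end{rmq}

The exact constants come from two propositions that make no reference to FARIMA models. The first concerns the computation of an average. We write $\overline s=m^{-1}\sum_js_j$.

\begin{prop}\label{prop:mean}
Let $m\to\infty$, $T/\sqrt m\to c\in(0,\infty)$ and $g\in\mathcal G_0$. Let $s_j\in\R^r$ be a known function of page $j$ and of the results of earlier measurements. Suppose that, in probability,
\begin{equation}\label{eq:hyp}
\overline s\to0,\qquad\frac1m\sum_{j}s_js_j'\to\Sigma,\qquad\frac1m\sum_j|s_j|^2\mathbf 1_{\{|s_j|>M_n\}}\to0\ \text{ for every }M_n\to\infty,
\end{equation}
where $\Sigma$ is invertible and unknown. There are $\delta>0$ and an algorithm, making at most $(1-\delta)T$ queries for large $n$, whose output $\check s$ has the following property. Given the data and the earlier measurements, the law of $\sqrt m\,\Sigma^{-1/2}(\check s-\overline s)$ converges weakly, in probability, to that of $V_g/c$.
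\end{prop}

The second is the matching lower bound. It holds in the following setting.
\begin{itemize}
\item[\bf(S):] For each $n$, the variables $Y,Z_1,\dots,Z_m$ are independent, the $Z_j$ have a common law, and page $j$ is a measurable function of $(Y,Z_j)$. The vector $s(Z_1)\in\R^r$ is centered with identity covariance. As $n\to\infty$, we have $m\to\infty$ and the variables $|s(Z_1)|^2$ are uniformly integrable. For each $v\in\R^r$, $\Lambda_v\ge0$ is a function of $(Y,Z_1,\dots,Z_m)$ such that $\E\Lambda_v\le1$ and
\begin{equation}\label{eq:LANS}
\log\Lambda_v=v'\Delta-|v|^2/2+\oP(1),\qquad\Delta=m^{-1/2}\sum_{j=1}^ms(Z_j).
\end{equation}
\end{itemize}
We write $\PP_v$ for the measure with density $\Lambda_v$ and $\E_v$ for the corresponding integral.

\begin{prop}\label{prop:lower}
Assume \textbf{(S)}. Let $R_n\in\R^r$ be the output of a $T$-query algorithm with $\limsup T/\sqrt m\le c$, where $0<c<\infty$.
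\begin{itemize}
\item[(i)] For every continuous real function $\ell$ with a finite limit at infinity,
\[
\sup_{\mathcal F\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{v\in\mathcal F}\ \E_v\,\ell(R_n-v)\ge\inf_{g\in\mathcal G}\E\,\ell(N+V_g/c).
\]
\item[(ii)] If, for every $v$, $R_n-v$ converges in law under $\PP_v$ to the same law $\mathcal L$, then $\mathcal L$ is the law of $N+V/c$ for some $V$ with law in $\mathcal M$.
\item[(iii)] For any algorithm with $\mathrm o(\sqrt m)$ queries, and any classical algorithm with $\mathrm o(m)$ reads, the total variation distance between the laws of the output under $\PP_v$ and under $\PP$ tends to $0$.
\end{itemize}
\end{prop}

\subsection{Explicit computation of the minimax risk}

Take $\ell(x)=|x|^2$. By Plancherel's identity, $\E|V_g|^2=\int|\nabla g|^2$. The infimum of this quantity over $\mathcal G$ is the first Dirichlet eigenvalue of the unit ball. It equals $j_{r/2-1}^2$, where $j_{r/2-1}$ is the first positive zero of the Bessel function of order $r/2-1$. Therefore
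\begin{equation}\label{eq:bessel}
\inf_{\tilde\beta}\ \mathfrak R(\tilde\beta,|\cdot|^2)=r+\frac{j_{r/2-1}^2}{c^2}.
\end{equation}
For $r=1$ we have $j_{-1/2}=\pi/2$, which gives \eqref{eq:headline}. The optimal function is then $g(u)=\cos(\pi u/2)$ on $[-1,1]$, and $V_g$ has density $8\pi\cos^2x/(\pi^2-4x^2)^2$.

\begin{exemple}
In the Gaussian FARIMA$(0,d,0)$ model we have $\Omega=6/\pi^2$. The optimal mean squared error for $d$ is thus
\[
\frac{6}{\pi^2n}+\frac{3}{2BT^2}.
\]
For the three parameters of a Gaussian FARIMA$(1,d,1)$ model we have $j_{1/2}=\pi$, and the standardized minimax risk is $3+\pi^2/c^2$.
\end{exemple}

\section{Numerical illustrations}\label{sec:num}

The figures below are evaluations of the asymptotic formula \eqref{eq:bessel}; no simulation is involved. The table gives the value of $c=T/\sqrt m$ at which the minimax risk exceeds the full-sample risk $r$ by a given percentage.
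\begin{center}
\begin{tabular}{c|ccc}
Excess risk & $100\%$ & $10\%$ & $1\%$\\\hline
$r=1$ & 1.57 & 4.97 & 15.7\\
$r=2$ & 1.70 & 5.38 & 17.0\\
$r=3$ & 1.81 & 5.74 & 18.1
\end{tabular}
\end{center}
For a series stored in $10^8$ pages, the formula gives about $5\times10^4$ queries to estimate $d$ with an excess risk of $10\%$. The classical estimator \eqref{eq:onestep} reads all $10^8$ pages.

\section{Proofs}\label{sec:proofs}

The letter $K$ denotes constants whose value is irrelevant. Inner products are linear in their second argument.

Numbers copied into the workspace carry a large multiple of $\log n$ binary digits. This changes the averages below by $\oP(n^{-2})$, uniformly in $\theta$. In particular, the initial estimator minimizes its criterion up to $\oP(n^{-2})$, which does not affect its rate. We do not mention rounding again. Estimators are defined arbitrarily when a matrix to be inverted is singular.

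\subsection{Preliminary results}

Put $\eta=d_1/4<1/8$ and $\varpi_k=(1+k)^{-1-\eta}$. We use the following known facts, valid under \textbf{(A1)}--\textbf{(A3)}.
\begin{itemize}
\item[\bf(F1)] Uniformly in $\theta\in\Theta_\kappa$, $\gamma_k(\theta)$ and its derivatives up to order three are bounded by $K(1+k)^{-1-d+\eta}\le K\varpi_k$. Moreover $|\dot\lambda_k|\le K/k$ and $|\mathrm{Cov}(X_0,X_k)|\le K(1+|k|)^{2d_0-1}$ (\citealp{Hosking,HTSC}; see also \citealp{BBES}, Sections 2.3 and 4.1).
\item[\bf(F2)] The fourth cumulants of the noise are absolutely summable. The vector $n^{-1/2}\sum_{t\le n}H_t$ converges in law to $\mathcal N(0,I)$, and its variance converges to $I$. The matrix $J$ is invertible and $\sqrt n(\hat\theta_n-\theta_0)=-J^{-1}n^{-1/2}\sum_{t\le n}H_t+\oP(1)$ (\citealp{BMES}).
\item[\bf(F3)] Near $\theta_0$, the Hessian $\nabla^2Q_n$ has a Lipschitz constant that is $\OP(1)$. It converges in probability to $J$ along any consistent sequence (\citealp{BBES}, Proposition 1 and Lemma 1).
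\end{itemize}
Let $n_0\to\infty$ with $n_0\le n$. Then $\theta_n^*-\hat\theta_n=\OP(n_0^{-1/2})$, and $\nabla Q_n(\hat\theta_n)=0$ with probability tending to one. Expanding $\nabla Q_n$ between these two points and using \textbf{(F3)}, we get
\begin{equation}\label{eq:newton}
\nabla Q_n(\theta_n^*)=\OP(n_0^{-1/2}),\qquad\overline\theta_n-\hat\theta_n=\OP(1/n_0).
\end{equation}

Let $E$ and $F$ be matrices with the same finite number of rows, each row being in $\ell^2(\mathbb Z)$, and let $\epsilon=(\epsilon_t)_{t\in\mathbb Z}$. Then
\begin{equation}\label{eq:var}
\mathrm{Var}\langle E\epsilon,F\epsilon\rangle\le K\|E'F\|_{\mathrm{HS}}^2\le K\|E\|_{\mathrm{op}}^2\|F\|_{\mathrm{HS}}^2 .
\end{equation}
Indeed, the covariance terms contribute at most $2\sigma_\epsilon^4\|E'F\|_{\mathrm{HS}}^2$. The fourth cumulants form a symmetric matrix indexed by pairs of times, which has bounded absolute row sums and hence a bounded operator norm. In particular, $\E X_0^4<\infty$.

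We shall use two remarks on the setting \textbf{(S)}. First, $\Delta$ converges in law to $N$ by Lindeberg's theorem. So $\Lambda_v$ converges in law to a variable of mean one; it is therefore uniformly integrable and $\E\Lambda_v\to1$. Second, densities satisfying \eqref{eq:LANS} always exist. With $s_v=v's/|v|$ and $\alpha=|v|/(2\sqrt m)$, one may take $\Lambda^0_0=1$ and
\begin{equation}\label{eq:L0}
\Lambda_v^0=\prod_{j=1}^m\{\cos\alpha+s_v(Z_j)\sin\alpha\}^2 .
\end{equation}
This variable has mean one. It satisfies \eqref{eq:LANS} by Taylor's formula, because $\max_j|s(Z_j)|=\oP(\sqrt m)$ and $m^{-1}\sum_js_v(Z_j)^2\to1$ in probability.

The first lemma estimates an average at the right rate, with no attention to the constant.

\begin{lemme}\label{lem:coarse}
Let $y$ be a real function on a finite set that carries a known probability, and suppose that each value of $y$ can be computed from at most two pages. Let $\mu$ and $\varsigma$ be the mean and standard deviation of $y$, which depend on the data. If $\varsigma=\OP(1)$ and $T'\to\infty$, there is an algorithm with at most $T'$ queries whose output is $\mu+\OP(1/T')$.
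\end{lemme}

\begin{proof}
Theorem 1.1 of \cite{KO} gives, for every integer $M$, an algorithm that makes $\mathrm O(M)$ calls to a reversible circuit for $y$, does not know $\varsigma$, and errs by at most $\varsigma/M$ with probability at least $2/3$. Here one call costs at most four queries.

For $1\le i\le\log_2M$, let $\mu_i$ be the median of $\mathrm O(i)$ runs with parameter $\lceil M2^{-i}\rceil$, so that $|\mu_i-\mu|\le\varsigma2^i/M$ with probability at least $1-2^{-i}$. The total cost is $\mathrm O(M)$, and we take $M$ to be a small multiple of $T'$. Consider the intervals $[\mu_i-4^i/M,\mu_i+4^i/M]$. Find the smallest index from which on they have a common point, and output such a point. Fix $i$ and suppose that $\varsigma\le2^i$. With probability at least $1-2^{1-i}$, all intervals of index at least $i$ contain $\mu$, and the error is then at most $2\cdot4^i/M$.
\end{proof}

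Next we split the gradient according to pages. Extend the division into pages to all of $\mathbb Z$. For $t$ in page $j$ and $l,l'\ge0$, put
\[
\epsilon_t^{(l)}(\theta)=\sum_{k\ge0:\ t-k\in\text{page }j-l}\gamma_k(\theta)X_{t-k},\qquad
S_j^{l,l'}(\theta)=\frac2{\sqrt B}\sum_{t\in\text{page }j}\epsilon_t^{(l)}(\theta)\nabla\epsilon_t^{(l')}(\theta).
\]
Thus $S_j^{l,l'}$ depends on at most two pages, and
\begin{equation}\label{eq:split}
\sqrt B\,\nabla Q_n(\theta)=\frac1m\sum_{j=1}^m\sum_{0\le l,l'<j}S_j^{l,l'}(\theta),\qquad
\mathbf H_j:=\frac1{\sqrt B}\sum_{t\in\text{page }j}H_t=\sum_{l,l'\ge0}S_j^{l,l'}(\theta_0).
\end{equation}

\begin{lemme}\label{lem:pages}
Under \textbf{(A1)}--\textbf{(A3)}, uniformly in $B$, $j$, $l$ and $l'$,
\begin{align}
\Big\|\sup_{\theta\in\Theta_\kappa}|\nabla S_j^{l,l'}(\theta)|\Big\|_2&\le K\sqrt B\,\varpi_l\varpi_{l'},\label{eq:lip}\\
\|S_j^{l,l'}(\theta_0)\|_2&\le KB^{-1/4}\varpi_l\varpi_{l'}\quad\text{if }(l,l')\ne(0,0).\label{eq:cross}
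\end{align}
Moreover, $\sum_{t\le n}\E\{\epsilon_t-\tilde\epsilon_t(\theta_0)\}^2\le Kn^{2\eta}$.
\end{lemme}

\begin{proof}
Let $t$ occupy position $i\in\{1,\dots,B\}$ in its page. For $l\ge1$, the lags in $\epsilon_t^{(l)}$ satisfy $i+(l-1)B\le k<i+lB$. For every $l\ge0$, the sum of $\varpi_k$ over the relevant lags is therefore at most $K\varpi_l$. Since $\E X_0^4<\infty$, the bound \eqref{eq:lip} follows from \textbf{(F1)} and H\"older's inequality.

Now take $\theta=\theta_0$ and fix one coordinate of the gradient. Write the vectors $(\epsilon_t^{(l)})_t$ and $(\nabla\epsilon_t^{(l)})_t$, for $t$ in page $j$, as $E_l\epsilon$ and $\dot E_l\epsilon$. By \textbf{(F1)}, a combination of at most $M$ consecutive $X_t$ with coefficients bounded by one has $\mathbb L^2$ norm at most $KM^{1/2+d_0}$. For $l=1$ we cut the lags into dyadic ranges, and find that row $i$ of either matrix has norm at most $Ki^{\eta-1/2}$. For $l\ge2$, each row has norm at most $K(lB)^{-1-d_0+\eta}B^{1/2+d_0}$. Hence
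\begin{equation}\label{eq:HS}
\|E_l\|_{\mathrm{HS}}+\|\dot E_l\|_{\mathrm{HS}}\le KB^\eta\varpi_l,\qquad l\ge1 .
\end{equation}
Summing over $l$ with $B=n$ gives the last assertion of the lemma.

Call \emph{past} the columns indexed by the times before page $j$. For $l\ge1$, all nonzero columns of $E_l$ and $\dot E_l$ are past. We have $\sum_lE_l\epsilon=(\epsilon_t)_t$ and $\sum_l\dot E_l\epsilon=(\sum_k\dot\lambda_k\epsilon_{t-k})_t$. By \eqref{eq:HS} and $|\dot\lambda_k|\le K/k$, the past parts of $E_0$ and $\dot E_0$ have Hilbert--Schmidt norm at most $KB^\eta$. Their other nonzero columns form, respectively, the identity and a triangular Toeplitz matrix of operator norm at most $K\log(eB)$. So $E_0$ and $\dot E_0$ have operator norm at most $KB^\eta$.

If $(l,l')\ne(0,0)$, one of $E_l$ and $\dot E_{l'}$ has only past columns. The mean of $\langle E_l\epsilon,\dot E_{l'}\epsilon\rangle$ then involves only the past parts, and is at most $KB^{2\eta}\varpi_l\varpi_{l'}$ in absolute value. By \eqref{eq:var}, its standard deviation obeys the same bound. As $2\eta-1/2<-1/4$, this proves \eqref{eq:cross}.
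\end{proof}

The last two lemmas reduce the Gaussian model to the setting \textbf{(S)}. In them we normalize $\sigma_\epsilon=1$. We put
\[
U_k=n^{-1/2}\sum_{t=1}^n\epsilon_t\epsilon_{t-k},\qquad
f_\theta(\omega)=|1-e^{\ii\omega}|^{-2d}\,\frac{|b_\theta(e^{\ii\omega})|^2}{|a_\theta(e^{\ii\omega})|^2}.
\]
Under \textbf{(G)}, the $U_k$ with $k\ge1$ are orthonormal, and $\Omega^{-1}=\sum_k\dot\lambda_k\dot\lambda_k'$. Integrals over the circle are taken with respect to $d\omega/2\pi$.

\begin{lemme}\label{lem:LAN}
Assume \textbf{(G)} and let $\Xi_n=-\sum_{k\ge1}\dot\lambda_kU_k$. The log-likelihood ratio of $\theta_{n,h}$ to $\theta_0$ equals $h'\Xi_n-h'\Omega^{-1}h/2+\oP(1)$. Moreover, $\sqrt n(\hat\theta_n-\theta_0)=\Omega\,\Xi_n+\oP(1)$.
\end{lemme}

\begin{proof}
The second assertion is \textbf{(F2)}. The first is known with $\Xi_n$ replaced by the exact normalized score $\Xi_n^*$, whose variance tends to $\Omega^{-1}$ (\citealp{Dahlhaus,CGLL}). Since $\Xi_n$ has variance $\Omega^{-1}$ and the $U_k$ are orthonormal, we obtain $\|\Xi_n^*-\Xi_n\|_2\to0$ once we show that $\E[\Xi_n^*U_k]\to-\dot\lambda_k$ for each $k$.

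Let $\tilde U_k=n^{-1/2}\sum_{k<t\le n}\tilde\epsilon_t(\theta_0)\tilde\epsilon_{t-k}(\theta_0)$. By \eqref{eq:var} and the last assertion of Lemma~\ref{lem:pages}, $\mathrm{Var}(\tilde U_k-U_k)=\mathrm O(n^{4\eta-1})\to0$. As $\tilde U_k$ is a function of the sample,
\[
\E[\Xi_n^*\tilde U_k]=\frac1n\sum_{k<t\le n}\nabla_\theta\E_\theta[\tilde\epsilon_t(\theta_0)\tilde\epsilon_{t-k}(\theta_0)]\Big|_{\theta=\theta_0}\longrightarrow\int\cos(k\omega)\frac{\nabla f_{\theta_0}}{f_{\theta_0}}=-\dot\lambda_k .
\]
The limit holds because $\sum_k\gamma_k(\theta_0)e^{\ii k\omega}$ converges uniformly and $\nabla f_{\theta_0}$ is integrable.
\end{proof}

\begin{lemme}\label{lem:couple}
Assume \textbf{(G)}. Let $W_n=\sum_{k\ge1}w_kU_k$, where $w_k\in\R^r$ and $\sum_kw_kw_k'=\Id$. Let $m=\lfloor n/B\rfloor\ge1$, and attach any remaining observations to the last page. For all large $B$, the process can be realized together with independent Gaussian elements $Y,Z_1,\dots,Z_m$, the $Z_j$ having a common law, in such a way that page $j$ is a function of $(Y,Z_j)$ and
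\[
\E\Big|W_n-m^{-1/2}\sum_{j=1}^ms(Z_j)\Big|^2\le\delta(B)+K/m,\qquad\lim_{B\to\infty}\delta(B)=0 .
\]
Here $s$ is a vector of centered quadratic forms, with identity covariance and $\E|s(Z_1)|^4\le K$.
\end{lemme}

\begin{proof}
The function $f=f_{\theta_0}$ is continuous with values in $(0,\infty]$, and $\int\log f=0$. For each $M>2$, uniform approximation provides an even trigonometric polynomial lying between $(1-2/M)(f\wedge M)$ and $f$. By the Fej\'er--Riesz theorem it equals $|P(e^{\ii\omega})|^2$, where $P$ is a real polynomial with no zero in the closed unit disk and $P(0)>0$. Then $P(0)=\exp\int\log|P|$ tends to $1$ as $M\to\infty$. We let $M$ grow with $B$ so slowly that the degree $D$ of $P$ is at most $\sqrt B$.

Realize the process as $X_t=P(L)\xi_t+X_t^\circ$. Here the $\xi_t$ are iid standard normal, and $X^\circ$ is an independent stationary Gaussian process with spectral density $f-|P|^2$. Since $\epsilon_t=\sum_k\gamma_k(\theta_0)X_{t-k}$, we have $\E[\epsilon_t\xi_t]=P(0)$. So $\|\epsilon_0-\xi_0\|_2\to0$ as $B\to\infty$.

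Let $C_j$ be the set of the first $B-D$ times of page $j$, and let $Z_j=(\xi_t)_{t\in C_j}$. Let $Y$ consist of $X^\circ$ and all the other $\xi_t$. The variable $\xi_t$ enters only $X_t,\dots,X_{t+D}$. Hence page $j$ is a function of $(Y,Z_j)$.

Since $\E|W_n-W_{mB}|^2\le K/m$, we may assume that $n=mB$. Put
\[
U_k^\circ=n^{-1/2}\sum_{j=1}^m\ \sum_{t:\ t,\,t-k\in C_j}\xi_t\xi_{t-k},\qquad
s^\circ(Z_j)=B^{-1/2}\sum_{k\ge1}w_k\sum_{t:\ t,\,t-k\in C_j}\xi_t\xi_{t-k},
\]
so that $m^{-1/2}\sum_js^\circ(Z_j)=\sum_kw_kU_k^\circ$. The centered variable $\epsilon_t\epsilon_{t-k}-\xi_t\xi_{t-k}$ equals $(\epsilon_t-\xi_t)\epsilon_{t-k}+\xi_t(\epsilon_{t-k}-\xi_{t-k})$. Both $\epsilon$ and $\xi$ are white noises. Inequality \eqref{eq:var}, written in an orthonormal basis of the underlying Gaussian space, therefore gives
\[
\|U_k-U_k^\circ\|_2\le K\|\epsilon_0-\xi_0\|_2+\{(D+k)/B\}^{1/2}.
\]
For fixed $k$ this tends to $0$ as $B\to\infty$, uniformly in $m$. Each of the families $(U_k)$ and $(U_k^\circ)$ is orthogonal with norms at most one. So the terms with $k>k_0$ contribute at most $2(\sum_{k>k_0}|w_k|^2)^{1/2}$ to $\|W_n-\sum_kw_kU_k^\circ\|_2$, and this norm tends to $0$ uniformly in $m$.

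The covariance of $s^\circ(Z_1)$ tends to $\Id$. We obtain $s$ by multiplying $s^\circ$ by the inverse square root of this covariance. Finally, the fourth moment of a centered Gaussian quadratic form is at most $15$ times its squared variance.
\end{proof}

We record the consequence that will be used. For $v\in\R^r$ let $h(v)=\Omega A'\Sigma^{-1/2}v$, and take $W_n=\Sigma^{-1/2}A\Omega\,\Xi_n$. Then $\Sigma^{-1/2}Ah(v)=v$. By Lemma~\ref{lem:LAN}, the likelihood ratio $\Lambda_v$ of $\theta_{n,h(v)}$ to $\theta_0$ satisfies
\begin{equation}\label{eq:reduction}
\log\Lambda_v=v'W_n-|v|^2/2+\oP(1).
\end{equation}
By Lemma~\ref{lem:couple}, \emph{this submodel satisfies \textbf{(S)} whenever $B\to\infty$ and $m\to\infty$}.

\subsection{Proof of Theorem~\ref{th:upper}}

Read the first $n_0=\lfloor T/2\rfloor$ observations and compute $\theta_n^*$. By \textbf{(F1)}, each entry of $\nabla Q_n(\theta_n^*)$ or of $\nabla^2Q_n(\theta_n^*)$ has the form
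\[
\frac1n\sum_{t=1}^n\sum_{0\le k,k'<t}c_{k,k'}X_{t-k}X_{t-k'},\qquad|c_{k,k'}|\le K\varpi_k\varpi_{k'},
\]
with known coefficients. Draw $t$ uniformly, and draw $k$ and $k'$ independently in $\{0,\dots,n-1\}$ with probabilities proportional to $\varpi_k$ and $\varpi_{k'}$. Since $\sum_k\varpi_k<\infty$, the entry is the mean of a variable that is bounded by $K|X_{t-k}X_{t-k'}|$ if $k,k'<t$ and is zero otherwise. Its second moment is at most $Kn^{-1}\sum_{t\le n}X_t^4=\OP(1)$.

Share the remaining queries equally among the entries and apply Lemma~\ref{lem:coarse}. This yields
\[
\check G=\nabla Q_n(\theta_n^*)+\OP(1/T),\qquad\check J=\nabla^2Q_n(\theta_n^*)+\OP(1/T).
\]
Put $\check\theta_n=\theta_n^*-\check J^{-1}\check G$. By \textbf{(F3)}, $\check\theta_n-\overline\theta_n=\OP(1/T)$. The theorem follows from \eqref{eq:newton} and \textbf{(F2)}. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

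A query to single observations is also a query to pages of any length, the position inside the page being kept in the workspace. The same holds for classical reads.

(i) Let $B\to\infty$ so slowly that $m\to\infty$ and that the number of accesses is $\mathrm o(\sqrt m)$ in the quantum case and $\mathrm o(m)$ in the classical case. Apply Proposition~\ref{prop:lower}(iii) to \eqref{eq:reduction} with $A=\Id$. For this choice, every $h$ is of the form $h(v)$.

(ii) It suffices to treat one row of $A$, so let $r=1$. Suppose that such an estimator exists, and pass to a subsequence on which $T/\sqrt n$ is bounded. By Lemma~\ref{lem:LAN},
\[
\sqrt n\,\Sigma^{-1/2}(\tilde\beta_n-A\theta_0)=W_n+\oP(1).
\]
Apply Lemma~\ref{lem:couple} with a \emph{fixed} $B$ such that $\delta(B)<1$. Then \textbf{(S)} holds with the densities $\Lambda_v^0$ of \eqref{eq:L0}, and $T/\sqrt m$ is bounded.

The variables $W_n$ and $\Delta$ have variance one, and along a further subsequence $\E[W_n\Delta]\to\varrho\ge1/2$. Both belong to the second Wiener chaos, and each is asymptotically normal. By \cite{PT}, marginal normal limits in a fixed chaos and convergence of the covariances imply a joint normal limit. Put $R_n=\varrho^{-1}\sqrt n\,\Sigma^{-1/2}(\tilde\beta_n-A\theta_0)$. Le Cam's third lemma shows that, for every $v$, $R_n-v$ converges in law to $\mathcal N(0,\varrho^{-2})$ under $\PP_v$. By Proposition~\ref{prop:lower}(ii), this normal law has a characteristic function with compact support, which is false.

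Finally, a regular estimator with the efficient normal limit is asymptotically linear in the central sequence (\citealp{Hajek}; \citealp{vdV}, Chapter 8). By Lemma~\ref{lem:LAN} it would be equivalent to $A\hat\theta_n$. \qed

\subsection{Proof of Theorem~\ref{th:limit}}

Note that $\sqrt n$ is of the order of $T\sqrt B$. The first two steps below cost $\mathrm o(T)$ queries.

\emph{Step 1: the initial estimator and the Hessian.} Let $T_0=\lceil T(T\wedge B)^{-1/4}\rceil$. Then $T_0=\mathrm o(T)$, $T_0\ge T^{3/4}$ and $T_0\sqrt B/T\to\infty$. Compute $\theta_n^*$ from the first $T_0$ pages, so that $n_0=T_0B$. By \eqref{eq:newton}, $\overline\theta_n-\hat\theta_n=\oP(n^{-1/2})$. As in the proof of Theorem~\ref{th:upper}, $T_0$ more queries give $\check J=\nabla^2Q_n(\theta_n^*)+\OP(1/T_0)$. Using $\check J$ in \eqref{eq:onestep} changes the result by $\OP(T_0^{-3/2}B^{-1/2})=\oP(n^{-1/2})$. Therefore
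\begin{equation}\label{eq:step1}
\hat\theta_n=\theta_n^*-\check J^{-1}\nabla Q_n(\theta_n^*)+\oP(n^{-1/2}).
\end{equation}

\emph{Step 2: the terms that involve earlier pages.} By \eqref{eq:split},
\[
\sqrt B\,\nabla Q_n(\theta_n^*)=\frac1m\sum_{j=1}^mS_j^{0,0}(\theta_n^*)+C,
\]
where $C$ collects the terms with $(l,l')\ne(0,0)$. Draw $j$ uniformly, and draw $l$ and $l'$ with probabilities proportional to $\varpi_l$ and $\varpi_{l'}$. This represents $C$ as the mean of a variable that depends on at most two pages. By Lemma~\ref{lem:pages}, its second moment is at most
\[
\frac Km\sum_{j=1}^m\sum_{(l,l')\ne(0,0)}\frac{|S_j^{l,l'}(\theta_n^*)|^2}{\varpi_l\varpi_{l'}}=\OP(1)\big(B^{-1/2}+B|\theta_n^*-\theta_0|^2\big)=\OP(\kappa_n^2),
\]
where $\kappa_n=B^{-1/4}+T_0^{-1/2}\to0$. Apply Lemma~\ref{lem:coarse} to the coordinates of this variable divided by $\kappa_n$, with $\lceil\kappa_n^{1/2}T\rceil$ queries each. We obtain $\check C=C+\oP(m^{-1/2})$.

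\emph{Step 3: the main term.} Put $s_j=-A\check J^{-1}S_j^{0,0}(\theta_n^*)$. We check \eqref{eq:hyp}. By Lemma~\ref{lem:pages} and \eqref{eq:split},
\[
\frac1m\sum_j|S_j^{0,0}(\theta_n^*)-\mathbf H_j|^2=\OP(\kappa_n^2).
\]
As $\check J\to J$ in probability, it is enough to check \eqref{eq:hyp} for the $\mathbf H_j$, with $I$ in place of $\Sigma$.

Their average is $\OP(m^{-1/2})$ by \textbf{(F2)}. Again by \textbf{(F2)}, $\mathbf H_1$ converges in law as $B\to\infty$, together with its second moments. So $|\mathbf H_1|^2$ is uniformly integrable, which gives the third condition.

For the second condition, let $\mathbf H_j^{(k_0)}$ be obtained by keeping only the lags $k\le k_0$ in $H_t=2\sum_k\dot\lambda_k\epsilon_t\epsilon_{t-k}$. By \eqref{eq:var}, $\|\mathbf H_j-\mathbf H_j^{(k_0)}\|_2^2\le K/k_0$ uniformly in $B$. For a bounded Lipschitz function $\phi$, the variance of $m^{-1}\sum_j\phi(\mathbf H_j^{(k_0)})$ is at most $K\{1/m+\alpha_\epsilon(B-k_0)\}$, which tends to $0$. Hence $m^{-1}\sum_j\phi(\mathbf H_j)-\E\phi(\mathbf H_1)\to0$ in probability. Uniform integrability extends this to quadratic $\phi$, and so $m^{-1}\sum_j\mathbf H_j\mathbf H_j'\to I$.

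Let $\check s$ be the output of Proposition~\ref{prop:mean}, and define
\[
\check\beta_n=A\theta_n^*+B^{-1/2}\big(\check s-A\check J^{-1}\check C\big).
\]
For large $n$ this uses at most $T$ queries. By \eqref{eq:step1} and Step 2, $\sqrt n(\check\beta_n-A\hat\theta_n)=\sqrt m(\check s-\overline s)+\oP(1)$. This proves the conditional convergence. The limit does not depend on the data, so the last assertion follows from \textbf{(F2)}. \qed

\subsection{Proof of Theorem~\ref{th:conv}}

\emph{Lower bounds.} In the FARIMA case, apply Proposition~\ref{prop:lower} to the submodel \eqref{eq:reduction} and to $R_n=\sqrt n\,\Sigma^{-1/2}(\tilde\beta_n-A\theta_0)$. In the iid case, let $\dot l$ be the score function at $\theta_0$. The submodel $h=h(v)$ then satisfies \textbf{(S)} with $Z_j=X_j$, $s=\Sigma^{-1/2}A\Omega\dot l$ and a constant $Y$ (\citealp{vdV}, Theorem 7.2). In both cases we obtain the necessity in (i), and the inequality $\ge$ in \eqref{eq:minimax} for bounded losses.

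Now let $\ell$ tend to infinity. By the bounded case, every estimator has risk at least
\[
\mathfrak r=\sup_M\inf_{g\in\mathcal G}\E[M\wedge\ell(N+V_g/c)].
\]
We may suppose that $\mathfrak r<\infty$. For each integer $M$, choose $g_M$ within $1/M$ of the inner infimum. The $V_{g_M}$ are then tight. Along a subsequence, $g_M$ converges weakly to some $g$ that vanishes outside the unit ball. The $\hat g_M$ are uniformly bounded and converge pointwise to $\hat g$. With tightness, this gives $\|g\|_2=1$ and $V_{g_M}\to V_g$ in law. Hence $\E[M_0\wedge\ell(N+V_g/c)]\le\mathfrak r$ for every $M_0$, and so $\E\,\ell(N+V_g/c)\le\mathfrak r$.

\emph{Upper bounds.} Let $\hat\beta_n=A\hat\theta_n$ in the FARIMA case, and $\hat\beta_n=A\theta_0+n^{-1}\sum_jA\Omega\dot l(X_j)$ in the iid case. By Le Cam's third lemma, $\hat\beta_n$ is regular with limit law $\mathcal N(0,\Id)$.

Consider the random vectors $V$ for which some $T$-query estimator has the following property: under $\theta_0$, the conditional law of $\sqrt n\,\Sigma^{-1/2}(\tilde\beta_n-\hat\beta_n)$ given the data converges weakly in probability to that of $V/c$. By Theorem~\ref{th:limit}, or by Proposition~\ref{prop:mean} in the iid case, they include the $V_g$ with $g\in\mathcal G_0$. The set of their laws is convex, by randomization. It is weakly closed, by a diagonal argument applied to the expected bounded Lipschitz distance. Since $\mathcal G_0$ is dense in $\mathcal G$, this set contains $\mathcal M$.

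By contiguity, the conditional convergence also holds under $\theta_{n,h}$. So $\tilde\beta_n$ is regular with the limit law of $N+V/c$, and its risk is $\E\,\ell(N+V/c)$. This completes the proof of (i) and (ii). \qed

\subsection{Proof of Proposition~\ref{prop:mean}}

Choose $\delta>0$ such that $g$ vanishes outside the ball of radius $1-3\delta$. We identify $\C^m$ with the space of functions of $j$, with the norm $\|f\|^2=m^{-1}\sum_j|f_j|^2$.

\emph{Step 1: standardization.} With $\delta T$ queries, Lemma~\ref{lem:coarse} gives $\hat\mu=\overline s+\OP(m^{-1/2})$. Let $\hat\Sigma$ be the average of $s_js_j'$ over $\lceil\sqrt T\rceil$ pages drawn at random. Truncating $|s_j|$ at $T^{1/16}$ and using \eqref{eq:hyp} shows that $\hat\Sigma\to\Sigma$ in probability. Put $\zeta=\sqrt m\,\hat\Sigma^{-1/2}(\overline s-\hat\mu)$, which is $\OP(1)$.

For a unit vector $e\in\R^r$, let $y_j=e'\hat\Sigma^{-1/2}(s_j-\hat\mu)$. Uniformly in $e$, we have
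\begin{equation}\label{eq:y}
\overline y=\frac{e'\zeta}{\sqrt m},\qquad\|y\|^2=1+\oP(1),\qquad\max_j|y_j|=\oP(\sqrt m),\qquad\|y\mathbf 1_{\{|y|>M_n\}}\|=\oP(1)
\end{equation}
for every $M_n\to\infty$. All the estimates below are uniform in $e$.

\emph{Step 2: an eigenvector.} Following \cite{KO}, let $\mathsf W_e$ be multiplication by $(1+\ii y_j)/(1-\ii y_j)$, followed by the reflection $f\mapsto2m^{-1}\sum_jf_j-f$. This operator is unitary and costs one query. For small real $\tau$, put
\[
y_j^\tau=\frac{y_j-\tau}{1+\tau y_j}=y_j-\tau\,\frac{1+y_j^2}{1+\tau y_j}.
\]
By \eqref{eq:y}, $|\overline y|\max_j|y_j|=\oP(1)$. So the average of $(1+y_j^2)/(1+\tau y_j)$ is $2+\oP(1)$, uniformly in $|\tau|\le|\overline y|$. By the intermediate value theorem, with probability tending to one there is $\tau=\overline y\{1/2+\oP(1)\}$ for which $y^\tau$ has average zero. The identity
\[
1\pm\ii y_j^\tau=\frac{(1\pm\ii y_j)(1\mp\ii\tau)}{1+\tau y_j}
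\]
shows that the multiplication sends $1-\ii y^\tau$ to $\frac{1+\ii\tau}{1-\ii\tau}(1+\ii y^\tau)$. The reflection sends $1+\ii y^\tau$ to $1-\ii y^\tau$. Therefore
\begin{equation}\label{eq:eigen}
\mathsf W_e(1-\ii y^\tau)=\exp(\ii\vartheta_e)(1-\ii y^\tau),\qquad\vartheta_e=2\arctan\tau=\frac{e'\zeta+\oP(1)}{\sqrt m}.
\end{equation}
Moreover, $\|y^\tau-y\|\le2|\overline y|(1+\|y\|\max_j|y_j|)=\oP(1)$. So $(1-\ii y)/\sqrt2$ is within $\oP(1)$ of this eigenvector, normalized.

\emph{Step 3: preparing the eigenvector.} Let $t_0=\lceil\sqrt T\rceil$ and $M=\sqrt2/\sin\{\pi/(4t_0+2)\}$. Put $f_j=1-\ii y_j$ if $|1-\ii y_j|\le M$, and $f_j=0$ otherwise. By \eqref{eq:y}, $\|f-(1-\ii y)\|=\oP(1)$ and $\|f\|^2=2+\oP(1)$.

Add a factor $\C^2$ with basis $(b_0,b_1)$, and let $\psi_*=1\otimes b_0$. One query sends $\psi_*$ to
\[
(f/M)\otimes b_0+(1-|f|^2/M^2)^{1/2}\otimes b_1=\psi_+\sin\alpha+\psi_-\cos\alpha .
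\]
Here $\psi_+=(f/\|f\|)\otimes b_0$, the unit vector $\psi_-$ is orthogonal to $\psi_+$, and $\sin\alpha=\|f\|/M$. Amplitude amplification (\citealp{BHMT}) replaces $\alpha$ by $(2t_0+1)\alpha$ in this expression, at the price of $2t_0$ more queries. By the choice of $M$, $(2t_0+1)\alpha\to\pi/2$ in probability. We thus have a unitary operator $\mathsf P_e$, of cost $2t_0+1$, such that
\[
\mathsf P_e\psi_*=2^{-1/2}(1-\ii y)\otimes b_0+\oP(1).
\]
Since $\mathsf W_e$ is unitary, Step 2 gives, uniformly in the integer $t\ge0$,
\begin{equation}\label{eq:kick}
\mathsf P_e^{-1}\mathsf W_e^{\,t}\,\mathsf P_e\psi_*=\exp(\ii t\vartheta_e)\psi_*+\oP(1).
\end{equation}

\emph{Step 4: Fourier readout.} Add a register with a basis $(b_u)$ indexed by the grid $n^{-1}\mathbb Z^r\cap[-n,n)^r$, and prepare it in the state proportional to $\sum_ug(u)b_u$. Conditionally on $u\ne0$ in the support of $g$, apply the operator in \eqref{eq:kick} with $e=u/|u|$ and $t=\lfloor c\sqrt m|u|\rfloor$. A query may depend on $u$, and may be the identity for some $u$, because $u$ is held in the workspace. The total cost, Step 1 included, is thus $\delta T+(1-3\delta)c\sqrt m+\mathrm O(\sqrt T)$, which is at most $(1-\delta)T$ for large $n$.

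By \eqref{eq:eigen} and \eqref{eq:kick}, the resulting state is within $\oP(1)$ of the unit vector proportional to
\[
\psi_*\otimes\sum_ug(u)\exp(\ii c\,u'\zeta)\,b_u .
\]
Apply the discrete Fourier transform to the last register and measure it. The outcome $x$ lies in $(\pi/n)\mathbb Z^r\cap[-\pi n,\pi n)^r$. For the displayed state, convergence of Riemann sums shows that its probability is
\[
(\pi/n)^r\big\{|\hat g(x-c\zeta)|^2+\mathrm o(1)\big\},
\]
uniformly for bounded $x-c\zeta$. Hence the conditional law of $x-c\zeta$ converges weakly in probability to that of $V_g$. Output $\check s=\hat\mu+\hat\Sigma^{1/2}x/(c\sqrt m)$. Then $\sqrt m(\check s-\overline s)=\hat\Sigma^{1/2}(x-c\zeta)/c$, and the proposition follows. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

We use Scheff\'e's lemma in the following form. Suppose that two sequences of nonnegative variables differ by $\oP(1)$, that their means differ by $\mathrm o(1)$, and that one of them is uniformly integrable. Then their difference tends to $0$ in $\mathbb L^1$. For instance, $\E|\Lambda_v-\Lambda_v^0|\to0$.

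\emph{Step 1: an entire family of states.} Let $\mathcal H$ be the complex $\mathbb L^2$ space of $(Y,Z_1,\dots,Z_m)$. By independence, it is the tensor product of the $\mathbb L^2$ spaces of these variables. For $z\in\C^r$, define an operator on the $\mathbb L^2$ space of $Z_1$ by
\[
G(z)f=\frac1{2\sqrt m}\big\{(z's)\,\E f-\E[(z's)f]\big\}.
\]
It is linear in $z$. For real $z$ it is skew-adjoint with norm $\alpha=|z|/(2\sqrt m)$. In that case $e^{G(z)}$ rotates the plane spanned by $1$ and $s_z=z's/|z|$ by the angle $\alpha$, and fixes its orthogonal complement. For complex $z$, the self-adjoint part of $G(z)$ is $\ii G(\operatorname{Im}z)$. Hence
\begin{equation}\label{eq:normG}
\|e^{G(z)}\|\le\exp\{|\operatorname{Im}z|/(2\sqrt m)\}.
\end{equation}
Let $G_j(z)$ be the copy of $G(z)$ that acts on the variable $Z_j$, and let $\Gamma(z)=\prod_je^{G_j(z)}$. For real $z$, the operator $\Gamma(z)$ is unitary and $(\Gamma(z)1)^2=\Lambda_z^0$.

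The product $\mathsf A=\mathsf V_T\mathsf O_T\cdots\mathsf V_1\mathsf O_1$ is a function of the data. It therefore acts by multiplication as a unitary operator on $\mathcal H\otimes\C^m\otimes\mathcal W$. For $\Phi\in\mathcal H$, put
\[
\Psi(z)=\Gamma(-z)\,\mathsf A\,\Gamma(z)(\Phi\otimes\psi_0).
\]
This is an entire function of $z$. The $\mathsf V_t$ commute with $\Gamma(z)$. Since page $j$ is a function of $(Y,Z_j)$, the operator $\mathsf U_{t,j}(\mathbf X_j)$ commutes with $G_{j'}(z)$ for $j'\ne j$. Therefore
\begin{equation}\label{eq:conj}
\Gamma(-z)\,\mathsf O_t\,\Gamma(z)=\bigoplus_{j=1}^me^{-G_j(z)}\,\mathsf U_{t,j}(\mathbf X_j)\,e^{G_j(z)}.
\end{equation}
The norm of a direct sum is the largest norm of its terms. So \eqref{eq:normG} yields
\begin{equation}\label{eq:type}
\|\Psi(z)\|\le\|\Phi\|\exp\{T|\operatorname{Im}z|/\sqrt m\}.
\end{equation}
Let $\Pi_w$ be the projection onto $\mathcal H\otimes w$, and let $p_w$ be the probability of the outcome $w$ given the data. For real $z$, the unitary operator $\Gamma(-z)$ commutes with $\Pi_w$, and so
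\begin{equation}\label{eq:born}
\|\Pi_w\Psi(z)\|^2=\E[\rho_z\,p_w],\qquad\rho_z=|\Gamma(z)\Phi|^2 .
\end{equation}

\emph{Step 2: proof of (iii).} Take $\Phi=1$, so that $\rho_v=\Lambda_v^0$. For real $z=v$, the operator \eqref{eq:conj} differs from $\mathsf O_t$ by at most $|v|/\sqrt m$ in norm. Hence $\|\Psi(v)-\Psi(0)\|\le T|v|/\sqrt m$. With \eqref{eq:born}, this settles the quantum case.

A classical algorithm can be simulated by one that knows $Y$ and is given $Z_j$ when it reads page $j$. Under the density $\Lambda_v^0$, the $Z_j$ are iid and independent of $Y$, and so are the distinct $Z_j$ in the order in which they are read. The output is thus a fixed randomized function of $Y$ and of $T$ iid variables. The Hellinger affinity between the two laws of one such variable is at least $\cos\alpha$. So the total variation distance is at most $(1-\cos^{2T}\alpha)^{1/2}\le|v|\sqrt{T/m}/2$, which tends to $0$.

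\emph{Step 3: $\Gamma(z)$ translates the central sequence.} We claim that, for fixed $u,z\in\R^r$,
\begin{equation}\label{eq:weyl}
\big\|\Gamma(z)e^{\ii u'\Delta}-e^{\ii u'(\Delta-z)}\,\Gamma(z)1\big\|\longrightarrow0 .
\end{equation}
We may assume that $z\ne0$. Let $\xi=\exp(\ii u's/\sqrt m)$, $a_0=\E\xi$ and $a_1=\E[s_z\xi]$. By uniform integrability of $|s|^2$,
\[
a_0=1+\mathrm O(1/m),\qquad a_1=\frac{\ii u'z}{|z|\sqrt m}+\mathrm o(m^{-1/2}),\qquad\E[s_z^2\xi]\to1 .
\]
By the description of the rotation, $e^{G(z)}1=\cos\alpha+s_z\sin\alpha$ and
\[
e^{G(z)}\xi=\xi+\{a_0(\cos\alpha-1)-a_1\sin\alpha\}+\{a_0\sin\alpha+a_1(\cos\alpha-1)\}s_z .
\]
The inner products of $\xi\,e^{G(z)}1$ with $\xi$, $1$ and $s_z$ are $\cos\alpha$, $1+\mathrm O(1/m)$ and $\overline{a_1}+\alpha+\mathrm o(m^{-1/2})$, where the bar is complex conjugation. Hence
\begin{align*}
\langle\xi\,e^{G(z)}1,\ e^{G(z)}\xi\rangle&=\Big(1-\frac{\alpha^2}2\Big)-\Big(\frac{\alpha^2}2+\alpha a_1\Big)+\alpha(\overline{a_1}+\alpha)+\mathrm o(1/m)\\
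&=1-\frac{\ii u'z}m+\mathrm o(1/m).
\end{align*}
The $m$th power of this number is $\langle e^{\ii u'\Delta}\Gamma(z)1,\Gamma(z)e^{\ii u'\Delta}\rangle$, which therefore tends to $e^{-\ii u'z}$. Both vectors have norm one, so \eqref{eq:weyl} follows.

\emph{Step 4: the local alternatives as mixtures.} Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau\Id)$. Fix $\tau\in(0,1)$, and from now on take
\[
\Phi=F(\Delta),\qquad F=(\varphi_\tau/\varphi_1)^{1/2}.
\]
The function $F$ is a multiple of a Gaussian density. It is bounded, so $\E\rho_z=\|\Phi\|^2\to1$. Its Fourier transform is integrable, so \eqref{eq:weyl} and dominated convergence give $\|\Gamma(z)\Phi-F(\Delta-z)\Gamma(z)1\|\to0$. Since $\Lambda_z^0=\varphi_1(\Delta-z)/\varphi_1(\Delta)+\oP(1)$, it follows that
\[
\rho_z=\rho_z^*+\oP(1),\qquad\rho_z^*=\varphi_\tau(\Delta-z)/\varphi_1(\Delta).
\]
The variables $\rho_z^*$ are bounded, locally uniformly in $z$, and their means tend to one. Thus $\E|\rho_z-\rho_z^*|\to0$. Put
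\[
\tilde\Lambda_v=\int\varphi_{1-\tau}(z-v)\,\rho_z\,dz .
\]
The same integral with $\rho_z^*$ in place of $\rho_z$ equals $\exp(v'\Delta-|v|^2/2)$. Over $|z|\le M$, the difference of the two integrals tends to $0$ in $\mathbb L^1$, by dominated convergence. Over $|z|>M$, with $M$ large, the first integral is small in $\mathbb L^1$ and the second is small in probability, uniformly in $n$, because $\Delta$ is tight. So $\tilde\Lambda_v-\Lambda_v=\oP(1)$. As $\E\tilde\Lambda_v\to1$, we conclude that
\begin{equation}\label{eq:mixture}
\E|\tilde\Lambda_v-\Lambda_v|\longrightarrow0\qquad\text{for every }v .
\end{equation}

\emph{Step 5: proof of (i).} Adding a constant, we may assume that $\ell\ge0$. Fix $g_0\in\mathcal G$ and $\varepsilon>0$, and let $\chi(z)=\varepsilon^{r/2}\hat g_0(\varepsilon z)$. This function is entire, it satisfies $|\chi(z)|\le Ke^{\varepsilon|\operatorname{Im}z|}$, and $|\chi|^2$ is a probability density on $\R^r$. Put
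\[
c'=c+2\varepsilon,\qquad\ell_\tau=\ell*\varphi_{1-\tau},\qquad\mathfrak r(\tau,\varepsilon)=\inf_{g\in\mathcal G}\E\,\ell_\tau(V_g/c').
\]
Let $(e_i)$ be an orthonormal basis of $\mathcal H$, and let $f_{i,w}(z)=\chi(z)\langle e_i\otimes w,\Psi(z)\rangle$. This entire function is square integrable on $\R^r$. By \eqref{eq:type}, it is bounded by $Ke^{c'|\operatorname{Im}z|}$ for large $n$. By the Paley--Wiener--Schwartz theorem, its Fourier transform vanishes outside the ball of radius $c'$. This property is preserved by translation and reflection. So $x\mapsto|f_{i,w}(R_w-x)|^2$ is $\|f_{i,w}\|_2^2$ times the density of $V_g/c'$ for some $g\in\mathcal G$. Therefore
\[
\int\ell_\tau(R_w-z)\,|f_{i,w}(z)|^2\,dz\ge\mathfrak r(\tau,\varepsilon)\,\|f_{i,w}\|_2^2 .
\]
Summing over $i$ and $w$ and using \eqref{eq:born}, we get
\[
\iint|\chi(z)|^2\,\varphi_{1-\tau}(z-v)\,\E[\rho_z\,\ell(R_n-v)]\,dv\,dz\ge\mathfrak r(\tau,\varepsilon)\,\|\Phi\|^2 .
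\]
Replacing $|\chi(z)|^2$ by $|\chi(v)|^2$ changes the left-hand side by at most $\|\Phi\|^2\iota(\varepsilon)$, where
\[
\iota(\varepsilon)=\|\ell\|_\infty\int\varphi_{1-\tau}(x)\,\big\||\hat g_0|^2(\cdot+\varepsilon x)-|\hat g_0|^2\big\|_1\,dx\xrightarrow[\varepsilon\to0]{}0 .
\]
Hence
\[
\liminf_{n\to\infty}\int|\chi(v)|^2\,\E[\tilde\Lambda_v\,\ell(R_n-v)]\,dv\ge\mathfrak r(\tau,\varepsilon)-\iota(\varepsilon).
\]
The functions $v\mapsto\E[\tilde\Lambda_v\ell(R_n-v)]$ are bounded and equicontinuous, uniformly in $n$. Indeed, $\ell$ is bounded and uniformly continuous, and $\E|\tilde\Lambda_v-\tilde\Lambda_{v_1}|\le K|v-v_1|$. Up to an arbitrarily small error, the integral is therefore at most the maximum of these functions over a finite set $\mathcal F$ that does not depend on $n$. On $\mathcal F$ we may replace $\tilde\Lambda_v$ by $\Lambda_v$, thanks to \eqref{eq:mixture}. So the left-hand side of (i) is at least $\mathfrak r(\tau,\varepsilon)-\iota(\varepsilon)$.

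Let $\varepsilon\to0$ and then $\tau\to0$. Since $\ell$ is continuous with a finite limit at infinity, $\ell_\tau(\cdot/c')$ converges uniformly to $(\ell*\varphi_1)(\cdot/c)$. Thus $\mathfrak r(\tau,\varepsilon)\to\inf_g\E\,\ell(N+V_g/c)$, which proves (i).

\emph{Step 6: proof of (ii).} By (i), we have $\int\ell\,d\mathcal L\ge\inf_g\E\,\ell(N+V_g/c)$ for every continuous real $\ell$ that vanishes at infinity. By the Hahn--Banach theorem, $\mathcal L$ is a vague limit of a sequence of finite mixtures of the laws of the $N+V_g/c$. As $\mathcal L$ is a probability, the convergence is weak. The corresponding mixtures of the laws of the $V_g$ are then tight. Any limit point belongs to $\mathcal M$ and gives the required representation. \qed

\end{document}
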